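# Sorting Frames and the Exponential Cost of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network on point clouds can be made permutation invariant by sorting its input along several fixed directions and averaging the outputs with input-dependent weights. Dym, Lawrence and Siegel showed that linearly many directions preserve continuity as long as the $n$ points stay distinct. To let points collide, they used a continuum of directions. We show that finitely many directions suffice, but that their number is exponential in $n$. For $n\ge3$, the minimum is exactly $2^{n-1}$ in the plane. In three dimensions it is exactly $7\cdot6^{(n-3)/2}$ for odd $n$ and $3\cdot6^{(n-2)/2}$ for even $n$. In high dimension $d$, the base of the exponential is $(1+o(1))\log d/(e\log\log d)$. The lower bound $2^{n-1}$ remains true when directions are replaced by arbitrary Borel orders, and averaging by arbitrary nonlinear pooling.

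## 1 Introduction

Sorting is a simple way to give an unordered point cloud $X\in\mathbb R^{d\times n}$ to a network which expects a sequence. One may sort along a direction, by a learned score of each point, or along a space-filling curve (Wu et al., 2024; Sverdlov et al., 2026). When $d\ge2$, each such rule is discontinuous. A natural remedy, in the spirit of frame averaging (Puny et al., 2022), is to use several rules and to fade each one out before it jumps.

Dym et al. (2024) carried this out with two *robust*, that is, continuity-preserving, weighted frames. The first uses $d(n-1)$ fixed directions, and is robust on the set $\mathbb R^{d\times n}_{\rm distinct}$ of clouds without repeated points.¹ The second is robust on all clouds, and averages over the whole sphere of directions. They note that the first frame does not extend to all clouds. This leaves open whether more directions, or better weights, would repair it.

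Later work has not addressed this question. Dym, Lu and Mizrachi (2025) extend the first frame across collisions for antisymmetric functions, using the fact that these vanish there. Baris (2026) constructs smaller frames on $\mathbb R^{d\times n}_{\rm distinct}$, and bounds the cardinality of any robust frame from below by the largest prime $p\le n$. This bound and the bound of about $(d-1)n/2$ in Dym et al. (2024) are the best we know of for the number of directions, and both are linear in $n$. A related line of work counts the sorted projections needed to *determine* a cloud, where linearly many suffice (Dym, Wellershoff et al., 2025; see also Lester and Sørensen, 2026).

In this work we show that collisions raise the number of directions from linear to exponential. For planar clouds of 100 points, as in the experiment of Dym et al. (2024), it rises from $198$ to $2^{99}$.

The reason is that continuity forces a commitment. If a model uses an ordering at some cloud, then at every nearby cloud it must use a refinement of that ordering. We split a repeated point so that each refinement is produced by at most half of the remaining directions, and then repeat at a smaller scale. The idea of splitting repeated points successively comes from Appendix C of Dym et al. (2024), where it gives an additive gain in cardinality.

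¹ Their Theorem 4.1 prints this number as $n(d-1)$. Its proof of optimality works with $d(n-1)$, and Proposition 4.1 below confirms that this many directions suffice. The same number is known for linear perfect hash families (Blackburn and Wild, 1998).

### 1.1 Our contributions

1. **Limitations of fixed orders.** No method of pooling over fewer than $2^{n-1}$ Borel orders of $\mathbb R^d$ preserves continuity.
2. **A characterization.** A finite game decides which collections of directions support a robust frame. Nonlinear pooling works for exactly the same collections.
3. **Optimal collections.** We solve this game exactly for $d=2,3$ and up to a constant factor for $d=4$, and we find the asymptotic base of the exponential for large $d$.

A short variant of the splitting argument also shows that a weighted frame with one equivariant output per point needs all $n!$ permutations.

| Domain | $d=2$ | $d=3$ | $d=4$ | large $d$, $n\to\infty$ |
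|---|---|---|---|---|
| $\mathbb R^{d\times n}_{\rm distinct}$ (known to suffice) | $2(n-1)$ | $3(n-1)$ | $4(n-1)$ | $d(n-1)$ |
| $\mathbb R^{d\times n}$ (minimum, this paper) | $2^{n-1}$ | $7\cdot6^{(n-3)/2}$ or $3\cdot6^{(n-2)/2}$ | $\Theta(6^{n/2})$ | $\left(\frac{(1+o(1))\log d}{e\log\log d}\right)^n$ |

*Table 1. The number of fixed sorting directions in a robust frame, for $n\ge3$.*

### 1.2 Paper structure

Section 2 gives the lower bound for general orders. Section 3 introduces the game, and Section 4 analyzes it. Section 5 treats equivariant outputs. Complete proofs appear in the Appendix, in the order of the statements.

## 2 Sorting frames and pooling operators

**Preliminaries.** Let $d,n\ge2$ and $V=\mathbb R^{d\times n}$. The group $G=S_n$ permutes columns. We write $[X]$ for the orbit of $X$ and $G_X$ for its stabilizer. A *weighted frame* assigns to each $X$ a probability measure $\mu_X$ on $G$, and induces the operator
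$$\mathcal I[f](X)=\sum_g\mu_X(g)f(g^{-1}X).$$
For this finite group, the frame is *robust* in the sense of Dym et al. (2024) when, for all $X,g,h$,
$$\mu_{hX}(hG_Xg)=\mu_X(G_Xg),\qquad \lim_{X'\to X}\mu_{X'}(G_Xg)=\mu_X(G_Xg).\tag{1}$$
They show that $\mathcal I[f]$ is then invariant and continuous for every $f\in C(V)$. By a *direction* we mean a nonzero vector of $\mathbb R^d$.

**Definition 2.1 (Sorting frame).** A finite set $A$ of directions *supports* the frame $\mu$ if $\mu_X=\sum_{a\in A}w_a(X)\delta_{g_a(X)}$, where $w_a(X)\ge0$ and the entries of $a^Tg_a(X)^{-1}X$ are nondecreasing. Let $m(d,n)$ be the least size of a set supporting a robust frame on $V$.

This number differs from the cardinality of the frame, since many directions may sort a given cloud in the same way.

Our lower bounds hold in a much wider class. Let $\prec_1,\dots,\prec_m$ be strict total orders on $\mathbb R^d$ whose graphs are Borel sets. For $X\in\mathbb R^{d\times n}_{\rm distinct}$, let $\operatorname{sort}_iX$ be $X$ sorted by $\prec_i$.

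**Definition 2.2 (Pooling operator).** A map $\mathcal T:C(V)\to C(V)$, not necessarily linear, *pools over* these orders if:

1. It fixes the constant functions.
2. There is a comeagre set $D\subseteq\mathbb R^{d\times n}_{\rm distinct}$ such that, for $X\in D$, we have $\mathcal T[f](X)=\mathcal T[f'](X)$ whenever $f$ and $f'$ agree at $\operatorname{sort}_1X,\dots,\operatorname{sort}_mX$.

The definition allows signed weights, maxima, attention over the outputs, and any treatment of ties. Preservation of continuity is part of the definition. A direction $a$ gives an order by comparing $a^Tx$ and breaking ties lexicographically. If $A$ supports a robust frame, then $\mathcal I$ pools over these orders.

The next lemma makes the idea of commitment precise.

**Lemma 2.3.** *If $\mathcal T$ pools over $\prec_1,\dots,\prec_m$, there is a set of clouds, called* active, *with the following properties.*

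*(a) The zero cloud is active.*

*(b) If $Y$ is active and $Y'$ is sufficiently close to $Y$, then $gY'$ is active for some $g\in G_Y$.*

*(c) On a comeagre $G$-invariant subset of $V$, every active cloud is sorted by one of the orders.*

**Theorem 2.4.** *If some operator pools over $m$ Borel orders, then $m\ge2^{n-1}$.*

*Proof idea.* Exchanging two nearby points reverses the majority opinion among the surviving orders. Along the way there is a pair at which either opinion can be made a weak minority. We split a repeated point into this pair, see which ordering is active, and perturb against it.

**Remark 2.5.** The theorem also concerns data without repeated points. A function which is uniformly continuous on bounded subsets of $\mathbb R^{d\times n}_{\rm distinct}$ extends continuously to $V$. So fewer than $2^{n-1}$ orders cannot guarantee this uniform continuity either.

## 3 Resilient collections of directions

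Let $S$ be a finite set of directions and let $Z=(z_0,\dots,z_r)$ be distinct points. The *cells* of $Z$ in $S$ are the $(r+1)!$ sets
$$\{a\in S:\ a^Tz_{\pi(0)}<\dots<a^Tz_{\pi(r)}\},$$
one for each permutation $\pi$. A direction which ties two of the points lies in no cell.

**Definition 3.1 (Resilience).** The set $S$ is *$0$-resilient* if it is nonempty. For $j\ge1$, it is *$j$-resilient* if for every $1\le r\le j$, every $r+1$ distinct points have a $(j-r)$-resilient cell in $S$. Let $t_d(j)$ be the least size of a $j$-resilient set in $\mathbb R^d$.

In game terms, an adversary with budget $j$ pays $r$ to present $r+1$ points, and we must keep one nonempty cell. The globally separated collections of Dym et al. (2024) are those which survive a single move of cost $n-1$. By induction, resilient sets are nonempty, and supersets of $j$-resilient sets are $j$-resilient.

**Theorem 3.2.** *For $n\ge3$ and a finite set $A$ of directions, the following are equivalent.*

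*(i) $A$ is $(n-1)$-resilient.*

*(ii) $A$ supports a robust frame on $V$.*

*(iii) Some operator pools over the orders given by $A$.*

*In particular, $m(d,n)=t_d(n-1)$.*

*Proof idea.* Active clouds provide a winning strategy. Conversely, winning positions persist under perturbation, so a selection theorem provides continuous weights on them.

## 4 The number of directions

### 4.1 A construction in every dimension

Up to translation and scaling, $r+1$ points have $dr-1$ degrees of freedom. We choose directions so that each degree of freedom can cut the collection only once.

**Proposition 4.1.** *For every $m$ there are $m$ directions in $\mathbb R^d$ with the following property. For every $r\ge1$ and every $r+1$ distinct points, all but at most $dr-1$ of the directions lie in a union of at most $dr$ cells.*

The directions lie on the moment curve, at very rapidly increasing parameters. Rapidly increasing coordinates are a familiar device in discrete geometry (Bukh et al., 2011). Set
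$$K_r=\min\{(r+1)!,\,dr\},\qquad \kappa_d=\max_{r\ge1}K_r^{1/r},$$
and define
$$u_d(0)=1,\qquad u_d(j)=\max_{1\le r\le j}\big[K_r\,(u_d(j-r)-1)+dr\big].\tag{2}$$

**Corollary 4.2.** *For all $j\ge0$, we have $t_d(j)\le u_d(j)\le(d-1)\kappa_d^{\,j}$.*

### 4.2 The cases $d=2,3,4$

**Theorem 4.3.** *For $n\ge3$,*
$$m(2,n)=2^{n-1},\qquad m(3,n)=\begin{cases}7\cdot6^{(n-3)/2}&n\text{ odd},\\ 3\cdot6^{(n-2)/2}&n\text{ even},\end{cases}$$
*and $m(3,n)\le m(4,n)\le3\cdot6^{(n-1)/2}$.*

*Proof idea.* In $\mathbb R^3$, a well-chosen triangle cuts the directions into six equal parts at cost two, which is better than halving twice. Proposition 4.1 shows that larger moves need not help the adversary.

Together with Theorem 2.4, this shows that in the plane neither learned scores of individual points nor nonlinear pooling can save even one order.

### 4.3 The case of large $d$

In high dimension, the adversary can spread any set of directions over a constant fraction of all orderings of a small cloud.

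**Proposition 4.4.** *Let $p\ge2$ and $d\ge16p^6p!$. For every finite set $S$ of directions in $\mathbb R^d$, there are $p$ distinct points whose cells all have size at most $8|S|/p!$.*

**Theorem 4.5.** *For $n\ge3$ and $p,d$ as in Proposition 4.4,*
$$d\,(p!/8)^{\lfloor(n-2)/(p-1)\rfloor}\le m(d,n)\le(d-1)\kappa_d^{\,n-1}.$$
*Consequently, as $d\to\infty$, both $\liminf_n m(d,n)^{1/n}$ and $\limsup_n m(d,n)^{1/n}$ are*
$$(1+o(1))\,\frac{\log d}{e\log\log d}.$$

## 5 Equivariant outputs

For $f:V\to\mathbb R^n$, a weighted frame induces the operator $\mathcal E[f](X)=\sum_g\mu_X(g)\,gf(g^{-1}X)$. Dym et al. (2024) introduce *stable frames*, for which $\mathcal E[f]$ is equivariant and continuous, and ask for constructions for further groups. For permutations, no such frame is smaller than the group, whether or not it is based on sorting.

**Proposition 5.1.** *If $\mathcal E[f]$ is equivariant and continuous for every continuous $f:V\to\mathbb R^n$, then some $\mu_X$ gives positive weight to all $n!$ permutations.*

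Their other approach, which restricts $f$ to stable functions, is not affected.

## 6 Conclusion and open questions

Fixed sorting directions can preserve continuity on all point clouds, but only in exponential number. Our lower bounds concern exact continuity, and small jumps are much cheaper. For $m$ directions in general position, at most $(d-1)\binom n2$ tie two unequal points of a given cloud. The uniform average of a continuous $[0,1]$-valued function therefore jumps by at most $(d-1)\binom n2/m$.

Several questions remain. We do not know the exact growth rate for any fixed $d\ge5$, or whether nonlinear orders can beat the base $\sqrt6$ in $\mathbb R^3$. Our optimal weights come from a selection theorem, and explicit Lipschitz weights would be of interest.

## Appendix: Proofs

### Proof of Lemma 2.3

Call $U\subseteq V$ *sensitive at $X$* if there are $f,f'\in C(V)$ which agree outside $U$ and satisfy $\mathcal T[f](X)\ne\mathcal T[f'](X)$. Let $\Lambda(X)$ be the set of points all of whose neighborhoods are sensitive at $X$. Call $Y$ active if $Y\in\Lambda(X)$ for some $X$.

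First, every compact set $K$ which is sensitive at $X$ meets $\Lambda(X)$. Otherwise, cover $K$ by open sets $U_1,\dots,U_q$ which are not sensitive. Choose continuous functions $\phi_l$ supported in $U_l$ whose sum is $1$ on $K$. If $f,f'$ agree outside $K$, the functions
$$f_l=f+(\phi_1+\dots+\phi_l)(f'-f)$$
run from $f_0=f$ to $f_q=f'$, and $f_{l-1}=f_l$ outside $U_l$. All the values $\mathcal T[f_l](X)$ are therefore equal, which contradicts the sensitivity of $K$.

Next, let $Y\in\Lambda(X)$ and let $K$ be a closed ball around $Y$. Since $\mathcal T[f]$ and $\mathcal T[f']$ are continuous, $K$ remains sensitive at nearby clouds. Hence
$$\Lambda(X')\cap K\ne\emptyset\quad\text{for all }X'\text{ sufficiently close to }X.\tag{3}$$

For $X\in D$, a set avoiding every $\operatorname{sort}_iX$ is not sensitive, so $\Lambda(X)\subseteq\{\operatorname{sort}_iX\}_i$. Since $D$ is dense, (3) gives $\Lambda(X)\subseteq[X]$ for every $X$. Property (c) follows on the set $\bigcap_g gD$.

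For (b), suppose $Y\in\Lambda(hY)$, and apply (3) to $X'=hY'$. It gives an active cloud $gY'$ close to $Y$. If both $Y'$ and $gY'$ are close enough to $Y$, then $g\in G_Y$.

For (a), let $f\in C(V)$ have compact support and equal $1$ near $0$. For small $X\in D$ we have $\mathcal T[f](X)=\mathcal T[1](X)=1$. By continuity, $\mathcal T[f](0)=1\ne\mathcal T[0](0)$. The support of $f$ is thus sensitive at $0$, so $\Lambda(0)$ is a nonempty subset of $[0]=\{0\}$. ∎

### Proof of Theorem 2.4

Let $\Omega=\{(x,y)\in\mathbb R^d\times\mathbb R^d:x\ne y\}$. For $U\subseteq\Omega$, write $U^*$ for its image under $(x,y)\mapsto(y,x)$. The Borel set $R_i=\{(x,y):x\prec_iy\}$ differs from some open set $U_i\subseteq\Omega$ by a meagre set. Since $R_i\cup R_i^*=\Omega$, the open set $U_i\cup U_i^*$ is dense. For a cloud $Y$, define
$$I(Y)=\{i:\ (y_s,y_t)\notin U_i^*\text{ for all }s<t\}.$$
Because the sets $U_i^*$ are open, $I(Y')\subseteq I(Y)$ for $Y'$ near $Y$.

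If $Y$ is active, then $I(Y)\ne\emptyset$. Indeed, choose $Y'$ near $Y$, in the comeagre set of Lemma 2.3(c), with no ordered pair of columns in any $R_i\triangle U_i$. Some $gY'$ with $g\in G_Y$ is active, and hence sorted by some $\prec_i$. Then $i\in I(gY')\subseteq I(Y)$.

Now let $Y$ be active, with a column $z$ of multiplicity $k\ge2$. We construct an active cloud $Y''$ with a column of multiplicity $k-1$ and with $|I(Y'')|\le|I(Y)|/2$.

Let $B$ be a small open ball around $z$, containing no other column of $Y$. The set $\Omega_B=\Omega\cap(B\times B)$ is connected, because the diagonal has codimension $d\ge2$. Let $O\subseteq\Omega_B$ consist of the pairs which lie in $U_i^*$ for at least half of the indices $i\in I(Y)$. Then $O\cup O^*$ is dense in $\Omega_B$. The relative closures of $O$ and $O^*$ are thus nonempty and cover $\Omega_B$, so they share a point $(x,y)$.

Replace one copy of $z$ by $x$ and the others by $y$. If $B$ is small enough, Lemma 2.3(b) gives an active reordering $Y'$ of this cloud with $I(Y')\subseteq I(Y)$. Choose positions $s,t$ with $y'_s=x$ and $y'_t=y$. Move $(x,y)$ slightly, into $O$ if $s<t$ and into $O^*$ if $s>t$, moving all copies of $y$ together.

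The resulting cloud $Y''$ is fixed by $G_{Y'}$, so it is active by Lemma 2.3(b). We have $I(Y'')\subseteq I(Y)$, and the positions $s,t$ exclude at least half of $I(Y)$, as required.

Starting from $Y=0$ and applying this step $n-1$ times gives $1\le m/2^{n-1}$. ∎

### Proof of Theorem 3.2

For a cloud $Y$, let $j(Y)$ be $n$ minus the number of distinct columns, and put
$$A(Y)=\{a\in A:\ a^Ty_s<a^Ty_t\text{ whenever }s<t\text{ and }y_s\ne y_t\}.$$
Call $Y$ *good* if $A(Y)$ is $j(Y)$-resilient. Statement (i) says that $0$ is good. We noted (ii)⇒(iii) in Section 2.

**(iii)⇒(i).** By Lemma 2.3(b,c), every active cloud is a limit of sorted clouds, so it is weakly sorted along some $a\in A$. We show by induction on $j=j(Y)$ that every active $Y$ with at most one repeated value is good. The case $Y=0$ then gives (i).

Let $j=0$. Then $G_Y$ is trivial, so all clouds near $Y$ are active. Suppose that $A(Y)=\emptyset$. Put $v_s=y_{s+1}-y_s$, and choose $w$ with $a^Tw\ne0$ for all $a\in A$. Perturb $Y$ so that its consecutive differences become
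$$v_s'=v_s-\varepsilon(v_1+\dots+v_{n-1})+(-1)^s\varepsilon^2w.$$
For small $\varepsilon>0$, every $a\in A$ satisfies $a^Tv'_s<0$ for some $s$:

- If some $a^Tv_s$ is negative, use that $s$.
- If all are nonnegative and their sum is positive, use an $s$ with $a^Tv_s=0$. One exists because $a\notin A(Y)$.
- If all vanish, use $s=1$ or $s=2$. Here we need $n\ge3$.

The perturbed cloud is active but is not weakly sorted along any $a\in A$, a contradiction.

Let $j\ge1$, and let $z$ be the column of multiplicity $j+1$. Take distinct points $Z=(z_0,\dots,z_r)$ with $1\le r\le j$. Translation does not change their cells, so assume $z_0=0$. Replace $r$ copies of $z$ by $z+\varepsilon z_1,\dots,z+\varepsilon z_r$. For small $\varepsilon>0$, some reordering $Y'$ of this cloud by an element of $G_Y$ is active. By induction, $A(Y')$ is $(j-r)$-resilient. All its members order $Z$ strictly and in the same way.

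It remains to check that $A(Y')\subseteq A(Y)$. Let $a\in A(Y')$, $s<t$ and $y_s\ne y_t$. Since $A$ is finite and $\varepsilon$ is small, $a^Ty_s\le a^Ty_t$. Both $y_s$ and $y_t$ still occur as columns of $Y'$, and $a$ separates the distinct columns of $Y'$, so the inequality is strict. Thus some cell of $Z$ in $A(Y)$ contains $A(Y')$ and is $(j-r)$-resilient.

**(i)⇒(ii).** We first claim that if $Y$ is good and $Y'$ is close to $Y$, then $gY'$ is good for some $g\in G_Y$.

Since $A(Y)\ne\emptyset$, equal columns of $Y$ form consecutive blocks. Suppose that block $l$ splits into $r_l+1$ distinct points in $Y'$, so that $j(Y')=j(Y)-\sum_lr_l$. Apply Definition 3.1 successively to the blocks with $r_l\ge1$. This gives a $j(Y')$-resilient set $S\subseteq A(Y)$ whose members order the distinct points of each block strictly and in the same way. Let $g\in G_Y$ arrange each block in that order. For $Y'$ close to $Y$, the members of $A(Y)$ still order different blocks strictly. Hence $S\subseteq A(gY')$, proving the claim.

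The zero cloud is good, and goodness is invariant under positive scaling. By the claim, every orbit therefore contains a good cloud. Let $\Phi([X])$ be the set of probability measures on the good clouds of $[X]$.

Choose a sequence $(f_l)$ dense in the unit ball of $C_0(V)$, and embed probability measures affinely in $\ell^2$ by $\nu\mapsto(2^{-l}\int f_l\,d\nu)_l$. The values of $\Phi$ are nonempty, compact and convex. The claim shows that $\Phi$ is lower semicontinuous on the metric space $V/G$, since each atom can be moved to a nearby good cloud.

Michael's theorem (1956) states that a lower semicontinuous map from a paracompact space to the nonempty closed convex subsets of a Banach space has a continuous selection. We obtain measures $\nu_X\in\Phi([X])$, depending only on $[X]$, such that $X\mapsto\int f\,d\nu_X$ is continuous for each $f\in C_0(V)$.

For $a\in A(Y)$, the cloud $Y$ is the only member of its orbit which is weakly sorted along $a$. So for good $Y\in[X]$ and $a\in A(Y)$, we may set $w_a(X)=\nu_X(\{Y\})/|A(Y)|$. Set all other weights to zero. The resulting frame is supported by $A$ and satisfies
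$$\mu_X(G_Xg)=\nu_X(\{g^{-1}X\}).$$
This gives the first condition in (1). For the second, let $f\in C_0(V)$ equal $1$ near $g^{-1}X$ and $0$ near the rest of $[X]$. For $X'$ near $X$ we have $\mu_{X'}(G_Xg)=\int f\,d\nu_{X'}$, which is continuous in $X'$. ∎

### Proof of Proposition 4.1

We use the directions $a_i=(1,\theta_i,\dots,\theta_i^{d-1})$ with $\theta_1<\dots<\theta_m$. The required property is trivial for $r\ge m$. For fixed $d$ and $m$, the existence of suitable $\theta_i$ is therefore a first-order sentence about ordered fields. By Tarski's transfer principle, such a sentence holds in $\mathbb R$ if it holds in some real closed field.

Order the field $\mathbb R(\theta_1,\dots,\theta_m)$ of rational functions so that each $\theta_i$ exceeds every element of $\mathbb R(\theta_1,\dots,\theta_{i-1})$. Let $\mathbb F$ be its real closure.

Take distinct $z_0,\dots,z_r\in\mathbb F^d$. After a translation and a positive scaling, $z_0=0$ and some coordinate of $z_1$ is $\pm1$. The coordinates then generate a field $\mathbb K$ of transcendence degree at most $dr-1$ over $\mathbb R$. Consider the nonzero polynomials
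$$P_{kl}(\theta)=(1,\theta,\dots,\theta^{d-1})\cdot(z_k-z_l),\qquad k<l.$$
For each root $\tau\in[\theta_1,\theta_m]$ of one of them, let $i(\tau)$ be the largest $i$ such that $\theta_i\le\tau^N$ for some positive integer $N$. Call these indices *marked*.

If $i(\tau)<i(\tau')$, then $\tau'$ exceeds every power of $\tau$. All these roots also exceed every real number. Roots with distinct indices are consequently algebraically independent over $\mathbb R$: in a nonzero real polynomial evaluated at them, the lexicographically leading monomial dominates the sum of the others. The roots are algebraic over $\mathbb K$, so at most $dr-1$ indices are marked.

A root equal to $\theta_i$ marks $i$, and a root in $[\theta_i,\theta_{i+1}]$ marks $i$ or $i+1$. Hence, if $i,i+1,\dots,i'$ are all unmarked, no $P_{kl}$ vanishes on $[\theta_i,\theta_{i'}]$. Polynomials over a real closed field have the intermediate value property, so $a_i,\dots,a_{i'}$ lie in one cell. The unmarked indices form at most $dr$ such runs. ∎

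### Proof of Corollary 4.2

We show by induction on $j$ that any set of at least $u_d(j)$ directions taken from a collection in Proposition 4.1 is $j$-resilient. Given $r+1$ distinct points, discard at most $dr-1$ directions so that the rest lie in at most $K_r$ cells. By (2), more than $K_r(u_d(j-r)-1)$ directions remain. Some cell therefore has at least $u_d(j-r)$ members, and is $(j-r)$-resilient.

Since $\kappa_d\ge K_1=2$, we have
$$dr-1\le(d-1)(2r-1)\le(d-1)(\kappa_d^r-1).$$
Together with $K_r\le\kappa_d^r$, induction in (2) gives $u_d(j)-1\le(d-1)(\kappa_d^j-1)$, which implies the stated bound. ∎

### Proof of Theorem 4.3

We need a spherical form of the six-partition theorem of Buck and Buck (1949). Results of this type are due to Makeev and to Blagojević and Dimitrijević Blagojević (2006). We include a proof of the case we use.

**Lemma A.1.** *Let $\lambda$ be a probability measure with positive continuous density on $S^2$. There are three distinct planes, containing a common line through the origin, which cut $\lambda$ into six equal parts.*

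*Proof.* Let $M$ be the space of unordered triples of planes containing a common line $L$ through the origin, such that each of the three double wedges has mass $1/3$. Parametrize the planes containing $L$ by the mass which they sweep out. They then form a circle of length one, in which the triples are the orbits of rotation by $1/3$. Thus $M$ is a circle bundle $q:M\to\mathbb{RP}^2$.

Let $E\to M$ be the rank three bundle whose fiber is the abstract direct sum of the three normal lines. Define a section of $E$ whose component in the line spanned by a unit normal $u$ is
$$\big(\lambda\{a:a^Tu>0\}-\tfrac12\big)\,u.$$
This does not depend on the sign of $u$. At a zero of the section, all three planes bisect $\lambda$. Opposite wedges then have equal mass, which must be $1/6$. It suffices to show that the top Stiefel–Whitney class $w_3(E)$ is nonzero.

Let $\gamma^\perp\to\mathbb{RP}^2$ be the bundle with fiber $L^\perp$. Its total class is $(1+x)^{-1}=1+x+x^2$, where $x$ generates the mod 2 cohomology, so $w_2(\gamma^\perp)\ne0$. Adding the three components gives a surjection $E\to q^*\gamma^\perp$, whose kernel is a line bundle $\ell$.

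If $u_0,u_1,u_2,-u_0$ are consecutive unit normals in $L^\perp$, then $\ell$ is spanned by a vector with components $c_0u_0,-c_1u_1,c_2u_2$, where all $c_i>0$. Going once around a fiber of $q$ carries $(u_0,u_1,u_2)$ to $(u_1,u_2,-u_0)$, and so reverses this vector. Hence $w_1(\ell)$ is nonzero on a fiber. The class $q^*w_2(\gamma^\perp)$ is Poincaré dual to a fiber, so
$$w_3(E)=w_1(\ell)\,q^*w_2(\gamma^\perp)\ne0.\qquad∎$$

**The plane.** We have $\kappa_2=2$. Corollary 4.2 and Theorem 3.2 give $m(2,n)\le2^{n-1}$, and Theorem 2.4 gives equality.

**Upper bound for $d=3$.** Define $b_0=1$, $b_1=3$, $b_2=7$, and $b_j=6b_{j-2}$ for $j\ge3$. The theorem asserts that $t_3(n-1)=b_{n-1}$. By induction, $b_j\ge2b_{j-1}+1$ for $j\ge1$. For $2\le r\le j$ it follows that
$$b_j\ge6b_{j-2}\ge6\cdot2^{r-2}b_{j-r}\ge3r\,b_{j-r}.$$
The terms in (2) are $2u_3(j-1)+1$ for $r=1$, and $3r\,u_3(j-r)$ for $r\ge2$. Thus $t_3(j)\le u_3(j)\le b_j$.

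**Lower bound for $d=3$.** Since $t_3(0)=1$, it suffices to prove
$$t_3(j)\ge2t_3(j-1)+1\quad(j\ge1),\qquad t_3(j)\ge6t_3(j-2)\quad(j\ge2).\tag{4}$$
Let $S$ be $j$-resilient, and fix $a_0\in S$. On the unit circle of $a_0^\perp$, let $O$ be the set of $v$ such that $a^Tv>0$ for at least $|S|/2$ members $a\in S$. This set is open. It is disjoint from $-O$, because $a_0$ is counted on neither side. By connectedness, some $v$ lies in neither $O$ nor $-O$. Both cells of $(0,v)$ then have size less than $|S|/2$. One of them is $(j-1)$-resilient, which proves the first inequality.

For the second, approximate the measure $|S|^{-1}\sum_{a\in S}\delta_{a/\|a\|}$ weakly by probability measures $\lambda_k$ with positive continuous densities, and apply Lemma A.1. Suitable nonzero multiples of the three normals sum to zero, so they are the sides of a triangle $Z^k$. The six orderings of $Z^k$ correspond to the six wedges. Center and normalize these triangles, and pass to a subsequence converging to a triple $Z$. Its points are not all equal.

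Suppose that $Z$ has three distinct points. The unit vectors of a given cell have a neighborhood which lies in one wedge of $Z^k$ for all large $k$. By weak convergence, every cell has size at most $|S|/6$. Hence $|S|\ge6t_3(j-2)$.

Suppose instead that $Z$ has two distinct points. The unit vectors of either cell of this pair have a neighborhood covered by two closed wedges of $Z^k$ for all large $k$. Both cells therefore have size at most $|S|/3$, and $|S|\ge3t_3(j-1)\ge6t_3(j-2)$. This proves (4).

**The case $d=4$.** Here $K_1=2$, $K_2=6$, and $K_r=4r\le6^{r/2}$ for $r\ge3$. So $\kappa_4=\sqrt6$, which gives the upper bound.

For the lower bound, let $S\subset\mathbb R^4$ be $j$-resilient with $j\ge1$, and consider only points in $\mathbb R^3\times\{0\}$. Their cells depend only on the projections of the directions to $\mathbb R^3$, and contain no direction which projects to zero. By induction on $j$, the nonzero projections of $S$ form a $j$-resilient set in $\mathbb R^3$. Thus $t_4(j)\ge t_3(j)$. ∎

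### Proof of Proposition 4.4

We first use radial isotropic position (Barthe, 1998; Forster, 2002), after passing to a quotient in which it exists.

**Lemma A.2.** *For every finite set $S$ of directions, there is a nonzero linear map $P:\mathbb R^d\to\mathbb R^q$ such that the unit vectors $b_a=Pa/\|Pa\|$, taken over those $a\in S$ with $Pa\ne0$, satisfy*
$$\sum_ab_ab_a^T\preceq\frac{|S|}{d}\,I_q.$$

*Proof.* Among proper subspaces $W\subset\mathbb R^d$ minimizing $|S\setminus W|/\operatorname{codim}W$, choose one of largest dimension. Put $q=\operatorname{codim}W$ and $s=|S\setminus W|$. Comparison with the zero subspace gives $s/q\le|S|/d$. If $q=1$, the quotient map works, so assume $q\ge2$.

Let $c_1,\dots,c_s$ be the images of $S\setminus W$ in $\mathbb R^d/W\cong\mathbb R^q$, listed with multiplicity. By the choice of $W$, a subspace of dimension $0<k<q$ contains fewer than $ks/q$ of them.

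We claim that $F(Q)=\sum_i\log\|Qc_i\|$ attains its minimum on $SL_q(\mathbb R)$. Take a sequence of matrices tending to infinity, with singular values $e^{\sigma_1}\ge\dots\ge e^{\sigma_q}$. Pass to a subsequence whose right singular vectors converge to $v_1,\dots,v_q$. Let $l(i)$ be the first index $l$ with $c_i^Tv_l\ne0$, and let $N_l=|\{i:l(i)\le l\}|$. The subspace condition gives $N_l>ls/q$ for $1\le l<q$. Since $\sum_l\sigma_l=0$,
$$F(Q)\ge\sum_i\sigma_{l(i)}-O(1)=\sum_{l<q}\Big(N_l-\frac{ls}q\Big)(\sigma_l-\sigma_{l+1})-O(1)\longrightarrow\infty.$$
This proves the claim.

Let $P$ be the quotient map followed by a minimizer $Q$. Differentiating $F(e^{tH})$ with $e^{tH}$ composed with $Q$, at $t=0$, gives $\sum_ab_a^THb_a=0$ for every traceless symmetric $H$. Hence $\sum_ab_ab_a^T=(s/q)I_q$. ∎

Assume $S\ne\emptyset$, and take $P$ from the lemma. Let $\Gamma$ be a standard Gaussian $q\times p$ matrix, and let our points be the columns of $P^T\Gamma$. They are almost surely distinct. Let $C_\pi\subset\mathbb R^p$ be the open cone of vectors whose coordinates are ordered by $\pi$. A direction $a$ lies in the cell of $\pi$ exactly when $Pa\ne0$ and $\Gamma^Tb_a\in C_\pi$. Define
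$$\psi_\pi(y)=\max\{0,\,1-4p^2\operatorname{dist}(y,C_\pi)\},\qquad H_\pi(\Gamma)=\Big(\frac1{|S|}\sum_a\psi_\pi(\Gamma^Tb_a)^2\Big)^{1/2}.$$
The cell of $\pi$ has size at most $|S|H_\pi^2$.

We first bound the mean of $H_\pi$. By symmetry, take $\pi$ to be the identity. If $\psi_\pi(y)>0$, then $y+w\in C_\pi$, where $w=(1,2,\dots,p)/(2p^2)$ has norm at most $1/(2\sqrt p)$. For a standard Gaussian $\xi\in\mathbb R^p$ we have $\xi^Tw\le\frac14+\frac{\|\xi\|^2}{4p}$. Using permutation symmetry,
$$\mathbb E\,\psi_\pi(\xi)^2\le\mathbb E\big[\mathbf 1_{C_\pi}(\xi)\,e^{\xi^Tw-\|w\|^2/2}\big]\le\frac{e^{1/4}}{p!}\Big(1-\frac1{2p}\Big)^{-p/2}\le\frac{e^{1/4}\sqrt2}{p!}<\frac2{p!}.$$
Each $\Gamma^Tb_a$ is standard Gaussian, so $\mathbb EH_\pi\le\sqrt{2/p!}$.

By the triangle inequality and Lemma A.2,
$$|H_\pi(\Gamma)-H_\pi(\Gamma')|\le4p^2\Big(\frac1{|S|}\sum_a\|(\Gamma-\Gamma')^Tb_a\|^2\Big)^{1/2}\le\frac{4p^2}{\sqrt d}\,\|\Gamma-\Gamma'\|_F.$$
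An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6). Taking $t=\sqrt{2/p!}$ gives
$$\mathbb P\big(H_\pi^2>8/p!\big)\le\exp\Big(-\frac d{16p^4p!}\Big)\le e^{-p^2}<\frac1{p!}.$$
A union bound over $\pi$ finishes the proof. ∎

### Proof of Theorem 4.5

The upper bound follows from Corollary 4.2 and Theorem 3.2.

For $j\ge1$, a $j$-resilient set spans $\mathbb R^d$, since otherwise all its members tie some pair of distinct points. Thus $t_d(j)\ge d$. Proposition 4.4 gives $t_d(j)\ge(p!/8)\,t_d(j-p+1)$ for $j\ge p-1$. Starting at $j=n-1$, we can apply this inequality $\lfloor(n-2)/(p-1)\rfloor$ times while keeping $j\ge1$. This proves the lower bound.

For the asymptotics, take the largest $p$ with $16p^6p!\le d$, and the least $r_0\ge1$ with $(r_0+1)!\ge dr_0$. The sequence $((r+1)!)^{1/r}$ increases and $(dr)^{1/r}$ does not increase, so $\kappa_d\le((r_0+1)!)^{1/r_0}$. Both limits therefore lie between
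$$(p!/8)^{1/(p-1)}\quad\text{and}\quad((r_0+1)!)^{1/r_0}.$$
By Stirling's formula, $p$ and $r_0$ are both asymptotic to $\log d/\log\log d$, and these two bounds are asymptotic to $p/e$ and $r_0/e$. ∎

### Proof of Proposition 5.1

Our conventions are that $ge_t=e_{g(t)}$ and that column $t$ of $g^{-1}X$ is $x_{g(t)}$. Say that $Y\in[X]$ is *used at $X$* if $Y=g^{-1}X$ for some $g$ with $\mu_X(g)>0$.

We construct clouds $X_0,\dots,X_{n-1}$ such that every member of $[X_k]$ is used at $X_k$. The first $k$ columns of $X_k$ will be distinct and nonzero, and the others zero. Since $X_{n-1}$ has trivial stabilizer, this proves the proposition. Start with $X_0=0$.

Given $X_k$, fix $Y\in[X_k]$ and a position $t$ with $y_t=0$. Let $\phi\ge0$ be continuous, equal to $1$ at $Y$, and zero near the rest of $[X_k]$. For $f=\phi e_t$,
$$\mathcal E[f](X)_i=\sum_{g:\,g(t)=i}\mu_X(g)\,\phi(g^{-1}X).$$
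At $X=X_k$, the coordinates $i>k$ have positive sum, because $Y$ is used. They are equal, by equivariance under $G_{X_k}$. So coordinate $k+1$ is positive.

Obtain $X_{k+1}$ by moving column $k+1$ slightly away from zero. By continuity, coordinate $k+1$ stays positive for each of the finitely many pairs $(Y,t)$. This means that the cloud obtained from $Y$ by placing the new point in position $t$ is used at $X_{k+1}$. Every member of $[X_{k+1}]$ has this form. ∎
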